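\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\bbI}{\mathbb{I}}
\newcommand{\bbA}{\mathbb{A}}
\newcommand{\asto}{\xrightarrow{a.s.}}

\title{An Elementary Proof of the Error Formula for Spectrally-Corrected and Regularized LDA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Li, Luo, Bai, Zhou and Pu on spectrally-corrected and regularized linear discriminant analysis (SRLDA). As in the original, the convergence is almost sure and uniform in the regularization parameters, and both large and small spikes are allowed. The difficult ingredient, the limit of the spiked sample eigenvectors, is proved in full. For each spike we write down an approximate eigenvector, built from a geometric sequence, and check it by multiplication. Neither the Marchenko--Pastur law nor any resolvent appears. The only probability estimate is the Chernoff bound for a chi-square variable.
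\end{abstract}

\section{Introduction}

Linear discriminant analysis (LDA) \cite{Fisher} separates two Gaussian populations by a hyperplane computed from the sample means and the pooled sample covariance matrix. When the dimension $p$ is comparable to the sample size $n$, that matrix is a poor estimate, and it is usually regularized \cite{Friedman}. Under the spiked model \cite{Johnstone}, a natural remedy is to keep a few extreme sample eigenvectors and give them new weights. Sifaou, Kammoun and Alouini \cite{SKA} analysed such a rule for large spikes. Li, Luo, Bai, Zhou and Pu \cite{LLBZP} introduced SRLDA, which also uses small spikes and has two parameters. Their main result, \cite[Theorem 1]{LLBZP}, gives deterministic equivalents for the conditional mean and variance of the score. Their error formula and choice of parameters follow from it.

The difficulty of that theorem is a random matrix problem. If $p/n\to J$ and a spike has strength $\lambda$ with $|\lambda|>\sqrt J$, then the population eigenvector $v$ and the corresponding sample eigenvector $u$ satisfy
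\begin{equation}\label{eq:overlap}
(u^Tv)^2\asto\frac{\lambda^2-J}{\lambda(\lambda+J)} .
\end{equation}
This formula goes back to Paul \cite{Paul}; for the eigenvalue limits see also Baik and Silverstein \cite{BS}. A version of \eqref{eq:overlap} is stated without proof as \cite[Theorem 4]{LLBZP}. It cannot be bypassed, because the main theorem reduces to it when there is one spike and the mean difference is $v$. We therefore compare our argument with the known proofs of \eqref{eq:overlap}. (The appendices of \cite{LLBZP} were not included in the version available to us.)

Earlier work follows two lines. The first uses resolvents, through a Schur complement \cite{Paul,JY}, a determinant equation or a contour integral \cite{BGN,CL}, or the spectral measure of the spike direction \cite{Noiry}. These proofs start from the Marchenko--Pastur law and the convergence of the extreme eigenvalues. They then need the convergence of bilinear forms in the resolvent, and they obtain \eqref{eq:overlap} from the limiting Stieltjes transform and its derivative. Peng \cite{Peng} bounds the outlying eigenvalues by means of approximate eigenvectors, which are also built from resolvents.

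The second line reduces a Gaussian matrix to bidiagonal form \cite{Silverstein,DE}. Silverstein \cite{Silverstein} located the extreme Wishart eigenvalues in this way. Bloemendal and Vir\'ag, studying fluctuations near the threshold, used the fact that the reduction is compatible with one spike \cite{BV1}, and passed to band matrices for several spikes \cite{BV2}; see also \cite{Forrester}. Abi Younes, Ding and Trogdon \cite{ADT} detect outliers from nearly constant Jacobi matrices, using local laws. It is also classical that a constant Jacobi matrix, perturbed strongly enough in its corner, has a geometric eigenvector.

The present proof belongs to the second line and borrows these ideas. What it adds is to reduce the \emph{unspiked} Wishart matrix separately for each spike, starting from the direction of that spike. The tail of the resulting geometric vector points in a uniformly random direction, so the other spikes do not affect it. Thus one calculation treats any fixed number of spikes of either sign, with no band matrices, and \eqref{eq:overlap} comes from summing a geometric series. No theorem of random matrix theory is quoted. Beyond linear algebra, we use only the standard joint distribution of Gaussian sample means and scatter matrices.

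Section \ref{sec:2} describes the model and the classifier. Section \ref{sec:3} states the main theorem, its consequences and the eigenvector limit, and Section \ref{sec:4} concludes. Appendix \ref{app:A} proves the eigenvector limit, and Appendix \ref{app:B} completes the proof of the main theorem.

\section{The Spiked Model and the SRLDA Classifier}\label{sec:2}

We work in the setting of \cite{LLBZP}. For $k=0,1$, class $k$ has distribution $N(\mu_k,\Sigma)$ on $\mathbb R^p$ and fixed prior probability $\pi_k>0$. The training set consists of independent observations, $n_k$ of them from class $k$. Put $n=n_0+n_1$ and $\mu=\mu_0-\mu_1\ne0$. The common covariance matrix is
\begin{equation}\label{eq:model}
\Sigma=\sigma^2\Big(I_p+\sum_{j\in\bbI}\lambda_jv_jv_j^T\Big),
\end{equation}
where $\sigma^2>0$ is a constant and the $v_j$ are orthonormal. The index set $\bbI$ is the union of $\bbI_1=\{1,\dots,r_1\}$, for the large spikes $\lambda_j>0$, and $\bbI_2=\{-r_2,\dots,-1\}$, for the small spikes $-1<\lambda_j<0$.

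Let $\bar x_k$ and $S_k$ be the sample mean and sample covariance matrix of class $k$. The divisor in $S_k$ may be $n_k$ or $n_k-1$. Write
\[
S=\frac{n_0}{n}S_0+\frac{n_1}{n}S_1=\sum_{i=1}^pl_iu_iu_i^T,\qquad l_1\ge\dots\ge l_p,
\]
with orthonormal $u_i$, and set $(l_j,u_j)=(l_{p+1+j},u_{p+1+j})$ for $j\in\bbI_2$. We choose signs so that $u_j^Tv_j\ge0$ for $j\in\bbI$.

Given $M,\delta>0$, the parameter $\gamma=(\gamma_1,\gamma_2)$ ranges over
\[
\bbA=\big\{\gamma\in(0,M)^2:\ \big|\gamma_2-|\lambda_j|^{-1}\big|\ge\delta\text{ for all }j\in\bbI_2\big\}.
\]
For $j\in\bbI_i$ let $t_j=\gamma_i\lambda_j/(1+\gamma_i\lambda_j)$, and define
\begin{equation}\label{eq:H}
H=\Big(I_p+\sum_{i=1,2}\gamma_i\sum_{j\in\bbI_i}\lambda_ju_ju_j^T\Big)^{-1}
=I_p-\sum_{j\in\bbI}t_ju_ju_j^T .
\end{equation}
The weights are bounded on $\bbA$: we have $0<t_j<1$ for $j\in\bbI_1$, and $|t_j|\le1+(\delta|\lambda_j|)^{-1}$ for $j\in\bbI_2$.

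With $c=\log(\pi_1/\pi_0)$, SRLDA assigns $x$ to class $0$ if $(x-\frac{\bar x_0+\bar x_1}{2})^TH(\bar x_0-\bar x_1)>\sigma^2c$, and to class $1$ otherwise. Given the training set, and for $x$ from class $k$, the left side is Gaussian with mean and variance
\[
G_k(\gamma)=\Big(\mu_k-\frac{\bar x_0+\bar x_1}{2}\Big)^TH(\bar x_0-\bar x_1),\qquad
D(\gamma)=(\bar x_0-\bar x_1)^TH\Sigma H(\bar x_0-\bar x_1).
\]
Hence, with $\Phi$ the standard normal distribution function, the true error is
\begin{equation}\label{eq:err}
\varepsilon(\gamma)=\pi_0\Phi\Big(\frac{\sigma^2c-G_0}{\sqrt D}\Big)+\pi_1\Phi\Big(\frac{G_1-\sigma^2c}{\sqrt D}\Big).
\end{equation}

\section{Deterministic Equivalent of the True Error and Choice of Parameters}\label{sec:3}

The quantities $p,n_k,\mu_k,v_j$ are deterministic and may depend on $n$. The assumptions are those of \cite{LLBZP}, and our theorems are numbered to match theirs.

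\begin{assumption}\label{as:1}
As $n\to\infty$, $p/n_k\to J_k\in(0,\infty)$ for $k=0,1$, and $p/n\to J<1$.
\end{assumption}

Since $1/J=1/J_0+1/J_1$, we also have $J>0$.

\begin{assumption}\label{as:2}
The numbers $r_1,r_2,\lambda_j$ are fixed, with $\lambda_1>\dots>\lambda_{r_1}>\sqrt J$ and $-\sqrt J>\lambda_{-r_2}>\dots>\lambda_{-1}>-1$.
\end{assumption}

In our proof, the threshold $\sqrt J$ is the condition for a geometric sequence of ratio $\sqrt J/\lambda_j$ to be square summable.

\begin{assumption}\label{as:3}
The norms $\|\mu_0\|$, $\|\mu_1\|$ and $\|\Sigma\|$ are bounded.
\end{assumption}

For $j\in\bbI$ put
\begin{equation}\label{eq:ab}
a_j=\frac{\lambda_j^2-J}{\lambda_j(\lambda_j+J)}
=\Big(1+\frac{(1+\lambda_j)J}{\lambda_j^2-J}\Big)^{-1}\in(0,1),\qquad
b_j=\frac{(\mu^Tv_j)^2}{\|\mu\|^2}.
\end{equation}
In \cite[Theorem 1]{LLBZP}, $t_j$ is written $\gamma_{i,j}$, and $a_j$ is printed with $c$ in place of $J$. Theorem 4 of that paper shows that $J$ is meant.

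\begin{theorem}\label{thm:1}
Under Assumptions \ref{as:1} to \ref{as:3}, for $k=0,1$,
\begin{gather}
\sup_{\gamma\in\bbA}\Big|G_k(\gamma)-\frac{(-1)^k}{2}\|\mu\|^2\overline G(\gamma)+\frac{\sigma^2}{2}\Big(\frac p{n_0}-\frac p{n_1}\Big)\Big|\asto0,\label{eq:G}\\
\sup_{\gamma\in\bbA}\Big|D(\gamma)-\sigma^2\|\mu\|^2\overline D(\gamma)-\sigma^4\Big(\frac p{n_0}+\frac p{n_1}\Big)\Big|\asto0,\label{eq:D}
\end{gather}
where
\[
\overline G(\gamma)=1-\sum_{j\in\bbI}a_jb_jt_j,\qquad
\overline D(\gamma)=1+\sum_{j\in\bbI}b_j\big[\lambda_j-2(\lambda_j+1)a_jt_j+a_j(\lambda_ja_j+1)t_j^2\big].
\]
\end{theorem}

\begin{proof}
The proof is given in Appendix \ref{app:B}.
\end{proof}

Let $\alpha=\sigma^2/\|\mu\|^2$, $\eta=\alpha(p/n_0-p/n_1+2c)$ and $\zeta=\alpha(p/n_0+p/n_1)$. Replacing $G_k$ and $D$ in \eqref{eq:err} by their equivalents gives
\[
\overline\varepsilon(\gamma)=\pi_0\Phi\Bigg(-\frac{\overline G-\eta}{2\sqrt{\alpha(\overline D+\zeta)}}\Bigg)
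+\pi_1\Phi\Bigg(-\frac{\overline G+\eta}{2\sqrt{\alpha(\overline D+\zeta)}}\Bigg).
\]

\begin{theorem}\label{thm:2}
Under Assumptions \ref{as:1} to \ref{as:3}, $\sup_{\gamma\in\bbA}|\varepsilon(\gamma)-\overline\varepsilon(\gamma)|\asto0$.
\end{theorem}

\begin{proof}
Since $\sum_jb_j\le1$,
\[
\overline D=1-\sum_jb_j+\sum_jb_j\big[(1+\lambda_j)(1-a_jt_j)^2+a_j(1-a_j)t_j^2\big]\ge0 .
\]
So the equivalents of $(G_0,G_1,D)$ stay in a fixed compact subset of $\mathbb R^2\times(0,\infty)$. The right side of \eqref{eq:err} is uniformly continuous on a neighbourhood of that set, and Theorem \ref{thm:1} applies.
\end{proof}

\begin{theorem}\label{thm:3}
Under Assumptions \ref{as:1} to \ref{as:3}, let $\gamma^*\in\bbA$ minimize $\overline\varepsilon$ over $\bbA$, exactly or up to $o(1)$. Then $\varepsilon(\gamma^*)-\inf_{\bbA}\varepsilon\asto0$. If $r_1,r_2\ge1$, the substitution
\[
\gamma_1=\frac{\omega_1}{(1-\omega_1)\lambda_1},\qquad\gamma_2=\frac{-\omega_2}{(1-\omega_2)\lambda_{-1}}
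\]
maps $\{\omega\in(0,1)^2:\omega_2\ne(1+\lambda_j/\lambda_{-1})^{-1},\,j\in\bbI_2\}$ bijectively onto $\{\gamma\in(0,\infty)^2:\gamma_2\ne|\lambda_j|^{-1},\,j\in\bbI_2\}$. Thus $\overline\varepsilon$ may equivalently be minimized in the variable $\omega$.
\end{theorem}

\begin{proof}
We have $0\le\varepsilon(\gamma^*)-\inf_{\bbA}\varepsilon\le2\sup_{\bbA}|\varepsilon-\overline\varepsilon|+o(1)$, which tends to zero by Theorem \ref{thm:2}. The inverse substitution is $\omega_1=\gamma_1\lambda_1/(1+\gamma_1\lambda_1)$, $\omega_2=\gamma_2|\lambda_{-1}|/(1+\gamma_2|\lambda_{-1}|)$, and it matches the excluded values.
\end{proof}

These results rest on the following limit. Squaring it gives \cite[Theorem 4]{LLBZP}.

\begin{theorem}\label{thm:4}
Under Assumptions \ref{as:1} and \ref{as:2}, for every $j\in\bbI$ and every deterministic sequence of vectors $w\in\mathbb R^p$ of bounded norm,
\[
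w^Tu_j-\sqrt{a_j}\,w^Tv_j\asto0 .
\]
\end{theorem}

\begin{proof}
The proof, which uses none of the preceding theorems, is given in Appendix \ref{app:A}.
\end{proof}

\section{Conclusion}\label{sec:4}

The error formula for SRLDA follows from three elementary facts.
\begin{itemize}
\item[(1)] A geometric sequence gives an approximate eigenvector of $S$ for each spike, and its norm gives $a_j$.
\item[(2)] By the min--max principle there is no room for other outliers, so these vectors are close to the true extreme eigenvectors.
\item[(3)] The errors in the sample means are almost orthogonal to the finitely many other vectors involved.
\end{itemize}
The argument relies on the Gaussian assumption of \cite{LLBZP}. For non-Gaussian data, or for a general bulk spectrum, the resolvent methods are more flexible.

\appendix
\section{Proof of Theorem \ref{thm:4}}\label{app:A}

From here on, all limits and all symbols $o(\cdot)$ and $O(\cdot)$ hold almost surely. For vectors they refer to the Euclidean norm, and for matrices to the operator norm. We write $\chi_k$ for a variable distributed as the length of a standard Gaussian vector in $\mathbb R^k$.

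\begin{lemma}\label{lem:chi}
For each $n$, take $O(n)$ variables $\chi_k$, with arbitrary degrees of freedom and arbitrary dependence. Then $\max|\chi_k-\sqrt k|=o(\sqrt n)$.
\end{lemma}

\begin{proof}
Apply Markov's inequality to $e^{\theta\chi_k^2}$, whose mean is $(1-2\theta)^{-k/2}$, with $1-2\theta=s^{-2}$. This bounds $P(\chi_k\ge s\sqrt k)$ for $s>1$, and $P(\chi_k\le s\sqrt k)$ for $0<s<1$, by $s^ke^{-k(s^2-1)/2}\le e^{-k(s-1)^2/2}$. Hence $P(|\chi_k-\sqrt k|\ge n^{1/4})\le2e^{-\sqrt n/2}$. A union bound and the Borel--Cantelli lemma finish the proof.
\end{proof}

Put $m=n-2$, and take $n$ so large that $p<m$. The sum $A$ of the two within-class scatter matrices is Wishart with $m$ degrees of freedom. That is,
\[
A/m=\Sigma^{1/2}W\Sigma^{1/2},\qquad W=XX^T/m,
\]
where $X$ is a $p\times m$ matrix of independent $N(0,1)$ variables. The next lemma is the classical reduction of \cite{Silverstein,DE}, with the change of basis retained.

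\begin{lemma}\label{lem:bi}
For a deterministic unit vector $v$ we can write $W=QBB^TQ^T$, where $Q$ is orthogonal, $Qe_1=v$, and $B$ is a $p\times p$ lower bidiagonal matrix with
\[
d_k:=B_{kk}\sim\chi_{m-k+1}/\sqrt m,\qquad f_k:=B_{k+1,k}\sim\chi_{p-k}/\sqrt m .
\]
Moreover, $OQ$ has the same law as $Q$ for every fixed orthogonal matrix $O$ with $Ov=v$.
\end{lemma}

\begin{proof}
Choose coordinates with $v=e_1$. Multiply $X$ on the right by an orthogonal matrix, depending only on the first row, that turns this row into $(\chi_m,0,\dots,0)$. The other rows remain independent and standard Gaussian. Next apply to the last $p-1$ rows an orthogonal matrix, depending only on the first column, that turns this column into $(\chi_m,\chi_{p-1},0,\dots,0)^T$. The lower right $(p-1)\times(m-1)$ block remains standard Gaussian. Repeat both steps on that block; this leaves the first row and column unchanged. The process ends with the matrix $\sqrt m\,(B,0)$. Every left multiplication fixes $e_1$, and we take $Q^T$ to be their product.

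The matrix $Q^TWQ=BB^T$ is tridiagonal, and its off-diagonal entries $d_kf_k$ are almost surely positive. So the columns of $Q$ are the Gram--Schmidt orthonormalization of $v,Wv,\dots,W^{p-1}v$. Replacing $W$ by $OWO^T$, which has the same law, therefore replaces $Q$ by $OQ$.
\end{proof}

We need two properties of $W$. The proof of (a) is a variant of the argument in \cite{Silverstein}, and (b) is the main step.

\begin{lemma}\label{lem:W}
\textup{(a)} All eigenvalues of $W$ lie within $o(1)$ of the interval $K=[(1-\sqrt J)^2,(1+\sqrt J)^2]$.

\textup{(b)} Let $\lambda$ be fixed with $|\lambda|>\sqrt J$, and let $v$ be a deterministic unit vector. There is a random vector $h\perp v$ such that
\[
W(v+h)=\Big(1+\frac J\lambda\Big)\big(v+(1+\lambda)h\big)+o(1),\qquad\|h\|^2\to\frac{J}{\lambda^2-J},
\]
and $w^Th\to0$ for every deterministic $w$ of bounded norm.
\end{lemma}

\begin{proof}
Take $Q$ and $B$ from Lemma \ref{lem:bi}, with any $v$ in part (a), and set $f_0=f_p=0$. By Lemma \ref{lem:chi}, uniformly in $1\le k\le p$,
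\begin{equation}\label{eq:df}
d_k=\sqrt{(m-k)/m}+o(1),\qquad f_k=\sqrt{(p-k)/m}+o(1).
\end{equation}

(a) We have $\|B\|\le\max d_k+\max f_k\le1+\sqrt J+o(1)$. For a unit vector $x$, the inequality $2|x_kx_{k+1}|\le x_k^2+x_{k+1}^2$ gives
\[
\|B^Tx\|\ge x^TBx\ge\min_k\Big(d_k-\frac{f_{k-1}+f_k}{2}\Big)\ge\min_k\frac{\sqrt{m-k}-\sqrt{p-k}}{\sqrt m}-o(1).
\]
The last numerator increases with $k$ because $p<m$. So the right side is $1-\sqrt J+o(1)$.

(b) Put
\[
\tau=\sqrt J/\lambda,\qquad g=(1,\tau,\tau^2,\dots,\tau^{p-1})^T,\qquad h=Q(g-e_1).
\]
Then $h\perp v$, $Qg=v+h$ and $\|h\|^2\to\tau^2/(1-\tau^2)=J/(\lambda^2-J)$. Multiplying out,
\[
(B^Tg)_k=(d_k+\tau f_k)\,g_k,\qquad(Bg)_k=(d_k+f_{k-1}/\tau)\,g_k .
\]
By \eqref{eq:df}, the $d_k$ and $f_k$ are uniformly bounded, and $d_k\to1$, $f_k\to\sqrt J$ for each fixed $k\ge1$. Recall that $f_0=0$. Since $\sum_k\tau^{2k}<\infty$, dominated convergence gives
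\[
B^Tg=(1+J/\lambda)\,g+o(1),\qquad Bg=e_1+(1+\lambda)(g-e_1)+o(1).
\]
As $\|B\|=O(1)$, the formula for $W(v+h)=QBB^Tg$ follows.

Finally, $h/\|h\|$ is uniform on the unit sphere of $v^\perp$, by the invariance in Lemma \ref{lem:bi}. Multiplying it by an independent $\chi_{p-1}$ gives a standard Gaussian vector in $v^\perp$. Hence $|w^Th|\le\|w\|\,\|h\|\,\chi_1/\chi_{p-1}$, which tends to zero by Lemma \ref{lem:chi}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:4}]
Rescaling does not change eigenvectors, so take $\sigma=1$. With either divisor in $S_k$, the matrix $S$ lies between $A/n$ and $(1+O(1/n))A/n$ in the semidefinite order. Since $\|W\|=O(1)$, it follows that $S=\Sigma^{1/2}W\Sigma^{1/2}+o(1)$.

\emph{Step 1: approximate eigenvectors.} Fix $j\in\bbI$, take $h$ from Lemma \ref{lem:W}(b) for the pair $(\lambda_j,v_j)$, and put
\[
s=\sqrt{1+\lambda_j},\qquad\rho_j=(1+\lambda_j)(1+J/\lambda_j).
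\]
We have $\Sigma^{1/2}v_j=sv_j$. Also $\Sigma^{1/2}h=h+o(1)$, because $v_i^Th\to0$ for every $i\in\bbI$. Thus, up to $o(1)$ at each arrow,
\[
v_j+sh\ \xrightarrow{\ \Sigma^{1/2}\ }\ s(v_j+h)\ \xrightarrow{\ W\ }\ s\Big(1+\frac J{\lambda_j}\Big)(v_j+s^2h)\ \xrightarrow{\ \Sigma^{1/2}\ }\ \rho_j(v_j+sh).
\]
By \eqref{eq:ab}, $\|v_j+sh\|^2=1+s^2\|h\|^2\to1/a_j$. So the vector $y_j=\sqrt{a_j}\,(v_j+sh)$ satisfies
\begin{equation}\label{eq:y}
\|y_j\|\to1,\qquad Sy_j-\rho_jy_j=o(1),\qquad w^Ty_j=\sqrt{a_j}\,w^Tv_j+o(1).
\end{equation}
In particular, the symmetric matrix $S$ has an eigenvalue within $o(1)$ of each $\rho_j$.

\emph{Step 2: counting.} We have $\|\Sigma^{1/2}x\|\le\|x\|$ when $x$ is orthogonal to all $v_i$ with $i\in\bbI_1$, and $\|\Sigma^{1/2}x\|\ge\|x\|$ when $x$ is orthogonal to all $v_i$ with $i\in\bbI_2$. Lemma \ref{lem:W}(a) and the min--max principle give
\[
l_{r_1+1}\le(1+\sqrt J)^2+o(1),\qquad l_{p-r_2}\ge(1-\sqrt J)^2-o(1).
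\]
The function $\lambda\mapsto1+J+\lambda+J/\lambda$ equals $(1\pm\sqrt J)^2$ at $\pm\sqrt J$, and is strictly increasing on each of the two half-lines $|\lambda|\ge\sqrt J$. Therefore
\[
\rho_1>\dots>\rho_{r_1}>(1+\sqrt J)^2,\qquad(1-\sqrt J)^2>\rho_{-r_2}>\dots>\rho_{-1}.
\]
For large $n$, the eigenvalues found in Step 1 must then be the $r_1$ largest and the $r_2$ smallest, in this order. So $l_j\to\rho_j$ for $j\in\bbI$, and all remaining eigenvalues lie within $o(1)$ of $K$. Hence there is a constant $\kappa>0$ such that, for large $n$, every eigenvalue other than $l_j$ is at distance at least $\kappa$ from $\rho_j$.

\emph{Step 3: true eigenvectors.} Expanding $y_j$ in the eigenbasis of $S$ gives
\[
\kappa\,\|y_j-(u_j^Ty_j)u_j\|\le\|Sy_j-\rho_jy_j\|\to0 .
\]
Thus $u_j=\pm y_j+o(1)$. The sign is eventually $+$, since $v_j^Ty_j=\sqrt{a_j}>0$ and $v_j^Tu_j\ge0$. The last relation in \eqref{eq:y} now proves the theorem.
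\end{proof}

\section{Proof of Theorem \ref{thm:1}}\label{app:B}

\emph{Step 1: the sample means.} Let $\xi_k=\bar x_k-\mu_k\sim N(0,\Sigma/n_k)$. Because the data are Gaussian, $\xi_0$, $\xi_1$ and $S$ are independent. If $w$ is independent of $\xi_k$ and $\|w\|=O(1)$, then conditioning on $w$ and using Lemma \ref{lem:chi} gives
\begin{equation}\label{eq:noise}
|w^T\xi_k|=(w^T\Sigma w/n_k)^{1/2}\chi_1=o(1).
\end{equation}
This applies to $w=\mu$, $v_j$ and $u_j$ for $j\in\bbI$. The matrix $I_p-\sigma^2\Sigma^{-1}$ is a fixed linear combination of the $v_jv_j^T$, and $n_k\xi_k^T\Sigma^{-1}\xi_k\sim\chi_p^2$. So, again by Lemma \ref{lem:chi},
\begin{equation}\label{eq:norm}
\|\xi_k\|^2=\sigma^2\xi_k^T\Sigma^{-1}\xi_k+o(1)=\sigma^2p/n_k+o(1).
\end{equation}
In particular $\|\xi_k\|=O(1)$, and \eqref{eq:noise} also gives $\xi_0^T\xi_1=o(1)$.

\emph{Step 2: the discriminant direction.} Each remainder below is a polynomial of degree at most two in the weights $t_j$. Its finitely many coefficients do not depend on $\gamma$ and tend to zero. The weights are bounded on $\bbA$, so every remainder is $o(1)$ uniformly on $\bbA$.

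Put $z=H\mu=\mu-\sum_jt_j(u_j^T\mu)u_j$. By \eqref{eq:H} and \eqref{eq:noise},
\begin{equation}\label{eq:dir}
H(\bar x_0-\bar x_1)=z+\xi_0-\xi_1+o(1),\qquad z^T\xi_k=o(1).
\end{equation}
Let $\beta_j=v_j^T\mu$, so that $\beta_j^2=\|\mu\|^2b_j$. Theorem \ref{thm:4} gives $u_j^T\mu=\sqrt{a_j}\beta_j+o(1)$ and $v_i^Tu_j=\sqrt{a_j}\,\mathbf 1_{\{i=j\}}+o(1)$. Since the $u_j$ are orthonormal,
\begin{equation}\label{eq:z}
\begin{aligned}
\mu^Tz&=\|\mu\|^2-\sum_ja_jt_j\beta_j^2+o(1),\\
\|z\|^2&=\|\mu\|^2-\sum_ja_j(2t_j-t_j^2)\beta_j^2+o(1),\\
v_j^Tz&=(1-a_jt_j)\beta_j+o(1).
\end{aligned}
\end{equation}

\emph{Step 3: substitution.} We have $2\mu_k-\bar x_0-\bar x_1=(-1)^k\mu-\xi_0-\xi_1$. By \eqref{eq:model}, \eqref{eq:dir} and Step 1,
\begin{align*}
2G_k&=(-1)^k\mu^Tz-\|\xi_0\|^2+\|\xi_1\|^2+o(1),\\
D/\sigma^2&=\|z\|^2+\sum_j\lambda_j(v_j^Tz)^2+\|\xi_0\|^2+\|\xi_1\|^2+o(1).
\end{align*}
Insert \eqref{eq:norm} and \eqref{eq:z}. The first line becomes \eqref{eq:G}. In the second line, the coefficient of $\beta_j^2$ is
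\[
\lambda_j(1-a_jt_j)^2-a_j(2t_j-t_j^2)=\lambda_j-2(\lambda_j+1)a_jt_j+a_j(\lambda_ja_j+1)t_j^2,
\]
which gives \eqref{eq:D}. \qed

\end{document}
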